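# A Short Proof of Optimal XML Generation under Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We revisit the problem of choosing transition probabilities for an XML schema so that a given corpus is as likely as possible. Abiteboul, Amsterdamer, Deutch, Milo and Senellart showed that an optimal continuation-test generator can be found in $\mathrm{FP}^{\mathrm{NP}}$, and in polynomial time when the schema is fixed. Their theorem concerns binary schemas with unary key, inclusion and domain constraints, where inclusions relate labels with equal domains. Its proof relies on a translation of constrained schemas into Presburger arithmetic. We give a short, self-contained proof under the same assumptions. The certificate for a continuation is a list of counts. A greedy procedure turns the counts into a document, and a rounding argument keeps them small. We also recover the optimality and termination theorems for schemas without constraints.

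## 1 Introduction

We consider in this paper the fitting of a probabilistic generator to a corpus of XML documents, in the model of Abiteboul et al. [1]. A schema describes the children of each node by an automaton. Putting probabilities on the transitions turns the schema into a generator, which is *optimal* if it maximizes the likelihood of the corpus. The algorithms of [1] find optimal generators by counting transitions. Our contribution is a simpler proof of their guarantees.

*Case without constraints.* Here relative frequencies are optimal, and for a nonempty corpus the resulting generator terminates with probability 1 [1, Theorems 2 and 3]. Short arguments for these facts are known for grammars. We give them directly for schemas, and reuse the first one later.

*Case with constraints.* The main result is Theorem 4 of [1]: for a binary schema with constraints, an optimal *continuation-test generator* can be computed in polynomial time with an NP oracle. The difficulty is to show that an NP oracle can decide whether a partial document has a valid completion, since every completion may be exponentially large.

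The proof in [1] builds a second schema, with duplicated labels and constraints from a richer language. It then applies the translation of David, Libkin and Tan [7] into Presburger arithmetic, adjusted for domain constraints, and finally a bound on the solutions of the resulting formula.

We replace this chain by three elementary lemmas. The first two show that a completion exists exactly when a linear system has a solution whose *support*, the set of its nonzero coordinates, meets two conditions. The third shrinks a solution without changing its support. The two conditions therefore never have to be encoded in arithmetic. No auxiliary schema or formula is built, and no result on Parikh images or integer programming is assumed. The origins of the ideas are discussed in Section 6.

*Outline.* Sections 2 and 3 define schemas and generators. Section 4 treats the unconstrained case, and Section 5 proves the main theorem. Section 6 reviews related work and Section 7 concludes.

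## 2 Preliminaries

We recall the model of [1].

### 2.1 Documents and Schemas

There are finitely many labels, each either an *inner* label or a *leaf* label. A *skeleton* is a finite ordered labeled tree in which only nodes with inner labels may have children. A node with leaf label $a$ is an *$a$-leaf*. A *document* is a skeleton in which each such node has a value from a countably infinite set $\mathcal U$.

A *corpus* $D$ is a finite bag of skeletons, in which $d$ has multiplicity $D(d)$. Its size $|D|$ is the total size of the distinct skeletons together with their multiplicities in binary.

A *schema* consists of an inner root label $r$ and a deterministic finite automaton $A_a$ for each inner label $a$. The automata have disjoint state sets. They read labels followed by an end marker $\$$, which ends the run in an accepting state. A skeleton is *accepted* if its root has label $r$ and, at each node with an inner label $a$, the labels of the children followed by $\$$ form a word accepted by $A_a$.

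We write $T$ for the set of all transitions, $\mathrm{src}(t)$ for the source state of $t$, and $T_q$ for the set of transitions with source $q$. The initial state of $A_r$ is $q_0$. The schema is *binary* if $|T_q|\le 2$ for all $q$.

### 2.2 Constraints

A schema may carry three kinds of constraints on leaf labels.

- A *key* $\mathrm{uniq}(a)$ requires the $a$-leaves to have distinct values.
- An *inclusion* $a\subseteq b$ requires every value of an $a$-leaf to be the value of some $b$-leaf.
- A *domain constraint* requires the values of $a$-leaves to lie in a set $\mathrm{dom}(a)\subseteq\mathcal U$. By default, $\mathrm{dom}(a)=\mathcal U$.

As in [1, Section 2.3], an inclusion $a\subseteq b$ is allowed only if $\mathrm{dom}(a)=\mathrm{dom}(b)$. The algorithms use only the cardinalities of the domains. Finite cardinalities are given in binary and count towards the size $|S|$ of the schema $S$.

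A skeleton is *valid* if it is accepted and can be given values that satisfy the constraints.

## 3 Generators

### 3.1 Derivations

It helps to picture generation as the assembly of pieces. A *piece* is a copy of a transition $t$, and it is a *$q$-piece* if $\mathrm{src}(t)=q$. A piece has at most two *slots*, each marked with a state.

- If $t$ reads $\$$, it has no slot.
- If $t$ reads a label, it has a *sibling slot*, marked with the target state of $t$.
- If that label is an inner label $a$, it also has a *child slot*, marked with the initial state of $A_a$.

Let $\sigma_t(q)$ be the number of $q$-slots of $t$, that is, of its slots marked $q$.

Start from a *base* with a single $q_0$-slot, and repeatedly fill some open $q$-slot with a new $q$-piece. A finite tree obtained in this way is a *partial derivation*. It is a *derivation* if no slot is open.

In a derivation, each maximal chain of pieces linked by sibling slots is an accepting run on the children of one node. Since the automata are deterministic, derivations correspond one-to-one to accepted skeletons. The $a$-leaves correspond to the pieces that read $a$, and there are at most twice as many pieces as nodes.

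A generator selects the next open slot by a fixed deterministic rule. In [1] the rule is breadth-first, left-to-right, but the choice plays no role below. Each accepted skeleton is thus produced by exactly one sequence of steps, its *trace*.

Suppose a generator has built $P$. The trace of $d$ begins with the steps taken so far if and only if the derivation of $d$ extends $P$. Indeed, if it extends $P$, then by induction the same slots are selected and receive the same pieces.

### 3.2 Probabilities and Optimality

An *assignment* is a function $p:T\to[0,1]$ that sums to 1 on each nonempty $T_q$. The *p-generator* with assignment $p$ fills the selected $q$-slot with a copy of $t\in T_q$ with probability $p(t)$, independently of its earlier choices.

Call a partial derivation *viable* if it extends to the derivation of a valid skeleton. A transition is *feasible* at a step if using it gives a viable partial derivation. Deciding feasibility is the *continuation test* of [1].

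The *ct-generator* with assignment $p$ chooses among the feasible transitions, with probabilities proportional to $p$. As in [1], a transition that is the only feasible one is taken with probability 1.

The *quality* of a generator $G$ is
$$\mathrm{quality}(G,D)=\prod_d \Pr(d\mid G)^{D(d)},$$
with $0^0=1$. A p-generator is *optimal* if it has maximum quality among the p-generators for its schema. Optimal ct-generators are defined likewise.

## 4 The Unconstrained Case

Given counts $f:T\to\mathbb N$, put $f(q)=\sum_{t\in T_q}f(t)$. Define the assignment $p_f$ on $T_q$ by $p_f(t)=f(t)/f(q)$, or as the uniform distribution if $f(q)=0$. The following is Gibbs' inequality, with its usual proof.

**Lemma 1** *The assignment $p_f$ maximizes $\prod_t p(t)^{f(t)}$ over all assignments $p$.*

*Proof* Let $t$ range over the transitions with $f(t)>0$. Since $u\le e^{u-1}$,
$$\prod_t\Big(\frac{p(t)}{p_f(t)}\Big)^{f(t)}\le\exp\sum_t\big(f(\mathrm{src}(t))\,p(t)-f(t)\big)\le\exp\Big(\sum_q f(q)-\sum_t f(t)\Big)=1.\qquad\square$$

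In the rest of this section, $f(t)$ is the number of uses of $t$ in the traces of the corpus, counted with multiplicity.

**Theorem 1 ([1, Theorem 2])** *Let $S$ be a schema without constraints and $D$ a corpus of accepted skeletons. The p-generator with assignment $p_f$ is optimal. It can be computed in time $O(|S|+|D|)$, at unit cost per arithmetic operation or transition lookup.*

*Proof* The p-generator with assignment $p$ has quality $\prod_t p(t)^{f(t)}$, so Lemma 1 applies. One pass over $D$ gives $f$, and one pass over $S$ then gives $p_f$. $\square$

**Theorem 2 ([1, Theorem 3])** *If $D$ is nonempty, the generator of Theorem 1 produces a finite skeleton with probability 1.*

*Proof* Let $N=\sum_d D(d)$. A derivation has as many $q$-pieces as $q$-slots. Summing over the corpus gives
$$\frac{f(q)}N=[q=q_0]+\sum_t \frac{f(\mathrm{src}(t))}{N}\,p_f(t)\,\sigma_t(q).$$
Let $e_h(q)$ be the expected number of $q$-slots, open or filled, after $h$ steps. A run that has stopped stays unchanged. Every slot filled in the first $h+1$ steps exists after $h$ steps, so
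$$e_0(q)=[q=q_0],\qquad e_{h+1}(q)\le[q=q_0]+\sum_t e_h(\mathrm{src}(t))\,p_f(t)\,\sigma_t(q).$$
By induction, $e_h(q)\le f(q)/N$ for all $h$. Hence, almost surely, only finitely many slots are ever created, and none is marked with a state $q$ that has $f(q)=0$. In particular, the run never meets a state without transitions. Each step fills a slot, so the run ends with a derivation. $\square$

## 5 The Case with Constraints

### 5.1 Continuation Tests

We first reduce values to counts, then reduce trees to counts, and finally bound the counts.

**Lemma 2** *An accepted skeleton with $n_a$ $a$-leaves for each leaf label $a$ is valid if and only if there are numbers $y_a\in\mathbb N$ such that:*

- **(V)** *$y_a\le n_a$ and $y_a\le|\mathrm{dom}(a)|$ for each $a$; $y_a=n_a$ for each key $\mathrm{uniq}(a)$; and $y_a\le y_b$ for each inclusion $a\subseteq b$.*
- **(Z)** *$y_a>0$ whenever $n_a>0$.*

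*Proof* Given values that satisfy the constraints, let $y_a$ be the number of distinct values of $a$-leaves.

Conversely, fix an enumeration of $\mathcal U$, and map the $a$-leaves onto the first $y_a$ elements of $\mathrm{dom}(a)$. Such a surjection exists by (V) and (Z), and it is injective when $a$ is a key. An inclusion $a\subseteq b$ holds because the two domains agree and $y_a\le y_b$. $\square$

Let $P$ be a partial derivation with $m_q$ open $q$-slots for each state $q$, and let $x\in\mathbb N^T$. Call a state *used* if it is the source of some $t$ with $x_t>0$. Let $H_x$ be the directed graph on the states with an edge $\mathrm{src}(t)\to q$ whenever $x_t>0$ and $\sigma_t(q)>0$.

**Lemma 3** *$P$ can be extended to a derivation by adding exactly $x_t$ copies of each $t$ if and only if:*

- **(B)** *$\sum_{t\in T_q}x_t=m_q+\sum_{t\in T} x_t\,\sigma_t(q)$ for each state $q$.*
- **(R)** *Every used state is reachable in $H_x$ from the set $\{q:m_q>0\}$.*

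*Proof* In an extension, the new $q$-pieces fill the open $q$-slots of $P$ and the $q$-slots of the new pieces. This gives (B). Each new piece lies below an open slot of $P$, which gives (R).

Conversely, lay out $P$ and $x_t$ *loose* copies of each $t$. They form a forest, in which the top of each tree is the base or a loose piece. By (B), for each $q$ there are as many open $q$-slots as loose $q$-pieces. Both properties persist under the following move: *fill an open $q$-slot with a loose $q$-piece that is not the top of the slot's own tree.*

By (R), each used state $q$ has a finite distance from $\{q:m_q>0\}$. *Reserve* one open $q$-slot for it: in $P$ if the distance is 0, and otherwise in a loose piece whose source has smaller distance. Now treat the used states one by one, farthest first. To treat $q$, fill all open $q$-slots, the reserved one last. A move is always available:

- Before the last slot, at least two loose $q$-pieces remain, and at most one of them is forbidden.
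- The reserved slot lies in $P$, or in a piece that is still loose because its source is treated later. So the top of its tree is not a $q$-piece, and the remaining $q$-piece is allowed.

At the end no piece is loose, and hence no slot is open. The forest is then a single tree, which is a derivation extending $P$. $\square$

*Example 1* Let $a,b$ be leaf labels, and let $A_r$ accept $(ab)^*\$$, with $a$ leading from $q_0$ to $q_1$ and $b$ leading back. Take the base and one copy of each transition. Putting $\$$ in the base would strand $a$ and $b$. The procedure instead treats $q_1$ first, and puts $b$ below $a$. The slot of $b$ cannot take its own top $a$, so it takes $\$$. Finally $a$ enters the reserved slot of the base.

**Lemma 4** *Let $Az=b$ be a system of $k$ equations with integer coefficients and right-hand sides. Let $K$ be an integer with $|b_i|+\sum_j|A_{ij}|\le K$ for every row $i$. For every solution in natural numbers, there is one with the same support whose entries are at most $(2K+1)^k$.*

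*Proof* Among the solutions with the given support, take $z$ with the least sum of entries. Suppose that its largest entry $M$ exceeds $(2K+1)^k$. Rounding up in each coordinate, put
$$z^{(i)}=\lceil\, iz/M\,\rceil\qquad(1\le i\le M).$$
Then $z^{(1)}\le\dots\le z^{(M)}=z$. These vectors all have the support of $z$. They are distinct, since $z^{(i)}$ has entry $i$ where $z$ has entry $M$.

We have $Az^{(i)}=(i/M)\,b+A\varepsilon^{(i)}$, where $\varepsilon^{(i)}$ has entries in $[0,1)$. Thus $Az^{(i)}\in\{-K,\dots,K\}^k$, and so $Az^{(i)}=Az^{(j)}$ for some $i<j$. Then $z'=z-z^{(j)}+z^{(i)}$ is a solution with $z^{(i)}\le z'\le z$ and $z'\neq z$. It has the same support as $z$ and a smaller sum, a contradiction. $\square$

**Proposition 1** *Given a schema with constraints $S$ and a partial derivation $P$ with $\ell$ pieces, deciding whether $P$ is viable is in NP. It can also be decided deterministically in time $(\ell+2)^{O(|S|^3)}$.*

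*Proof* Let $c_a$ be the number of pieces of $P$ that read the leaf label $a$. By Lemmas 2 and 3, $P$ is viable if and only if there are natural numbers $x_t,n_a,y_a$ that satisfy (R), (Z) and the linear conditions
$$\text{(B)},\qquad \text{(V)},\qquad n_a=c_a+\sum_{t\text{ reads }a}x_t .$$
These numbers, written in binary, are the certificate. It is checked in polynomial time by arithmetic and one graph search.

To bound its length, omit the inequalities for infinite domains and add a slack variable to each remaining inequality. This gives $O(|S|)$ equations in $O(|S|)$ unknowns. In absolute value, the coefficients are at most 2 and the constants are at most $\max(\ell+1,2^{|S|})$.

Conditions (R) and (Z) depend only on the support of a solution. By Lemma 4, if there is a certificate, there is therefore one with entries at most $(\ell+2)^{O(|S|^2)}$. It has $O(|S|^3\log(\ell+2))$ bits. This proves membership in NP, and trying all certificates of that length gives the deterministic bound. $\square$

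### 5.2 An Optimal Generator

The algorithm is that of [1]. Call a step of a trace *free* if some transition other than the one taken is feasible at that step.

> **Input:** a binary schema with constraints $S$, a corpus $D$
>
> 1. Set $f(t)\leftarrow0$ for all $t\in T$.
> 2. For each distinct accepted skeleton $d$ in $D$ and each free step of its trace, add $D(d)$ to $f(t)$, where $t$ is the transition taken.
> 3. Return the ct-generator with assignment $p_f$.
>
> **Algorithm 1:** Computing an optimal ct-generator

**Theorem 3 ([1, Theorem 4])** *Given a binary schema $S$ with constraints as in Section 2.2 and a corpus $D$, Algorithm 1 returns an optimal ct-generator. It runs in time polynomial in $|S|+|D|$ with an NP oracle, so the problem is in $\mathrm{FP}^{\mathrm{NP}}$. For fixed $S$, it runs in time polynomial in $|D|$ without an oracle.*

*Proof* The algorithm makes $O(|D|)$ viability tests, each on $O(|D|)$ pieces. Both time bounds follow from Proposition 1.

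If $D$ contains an invalid skeleton, every ct-generator has quality 0 and is optimal. Otherwise, consider the ct-generator with assignment $p$, and a step that takes $t$ in the trace of some $d$ in $D$. The transition $t$ is feasible, as $d$ itself shows.

If the step is not free, then $t$ is the only feasible transition and has probability 1. If the step is free, then since $S$ is binary, every transition from this state is feasible, and $t$ has probability $p(t)$.

Whether a step is free does not depend on $p$. The quality is therefore $\prod_t p(t)^{f(t)}$, which $p_f$ maximizes by Lemma 1. $\square$

*Remark 1* The proofs also cover the deterministic typed schemas of [1, Section 7]. There, a transition outputs a type, and the type selects the automaton for the children. Mark each child slot with the initial state of that automaton, and the slot of the base with the initial state for the root type. Nothing else changes.

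## 6 Related Work

The model, the three theorems and the counting algorithms are due to Abiteboul et al. [1]. Their continuation test rests on the satisfiability results of Fan and Libkin [9] and of David, Libkin and Tan [7], which are the closest predecessors of Section 5.1. In particular, the idea of replacing keys and inclusions by cardinality conditions, as in Lemma 2, comes from [9]. The method of [7] handles a much richer constraint language than is needed here.

The criterion in Lemma 3 is an instance of Esparza's characterization of reachability in communication-free Petri nets [8]. Verma, Seidl and Schwentick [13] turned that characterization into a small Presburger formula for the Parikh image of a grammar. We prove the criterion directly and test (R) by graph search. Two classical ideas lie behind our proof. The reserved slot plays the role of the last-exit edge in the construction of Euler tours [2]. Attaching the top of one tree to another tree is the step in Pitman's proof of Cayley's formula [11].

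Bounds on small solutions of linear Diophantine systems are classical; see Borosh and Treybig [3]. The pigeonhole argument on lattice points near the segment from $0$ to a solution appears in Pottier's work on minimal solutions [12], and Lemma 4 is a variant of it. Rounding upwards preserves the support, which lets us dispense with any encoding of (R) and (Z).

For probabilistic context-free grammars, Chi and Geman [6] gave a short proof that relative-frequency estimates terminate almost surely, using the same counting identity as Theorem 2. Chi [5] showed that the size of a derivation then has finite moments. Other proofs of termination are due to Nederhof and Satta [10] and to Bottou and Viegas [4, Corollary 5.5]. Section 4 is included for completeness, and we claim no new idea there.

## 7 Conclusions

We have proved from first principles that optimal continuation-test generators for binary schemas can be computed in $\mathrm{FP}^{\mathrm{NP}}$. A single certificate, of length $O(|S|^3\log(\ell+2))$ for a partial derivation with $\ell$ pieces, yields both the oracle bound and the polynomial bound for fixed schemas. The restriction to binary schemas is that of [1], and is needed only to write the likelihood as a monomial. The continuation test of Proposition 1 does not require it.
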